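# Sharp exponents for sparse non-adaptive group testing with inhibitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ items include between $1$ and $d$ defectives and at most $h$ inhibitors, and that at most $e$ test outcomes are wrong. The scheme of Bui, Kuribayashi, Kojima and Echizen finds the defectives with a $(d+h;2e+1]$-disjunct matrix built from a Reed–Solomon code. We determine how far this can be improved when $d,h\ge1$ are fixed and each item joins at most $w=o(\log n)$ tests. Put $\gamma=\max\{d,2\}+h-1$ and $\beta=\min\{d,2\}$. If $w\to\infty$ and $\beta e/w$ stays bounded away from $1$, the least number $t$ of tests satisfies
$$\log(t/w)=(\gamma+o(1))\,\frac{\log n}{w-\beta e}.$$
Nonrandom matrices approach this bound and are decoded in time $\mathsf{poly}(t)$. For fixed $w$ and $e$ with $\tau=\lceil (w-\beta e)/\gamma\rceil\ge2$, we prove $t=n^{1/\tau+o(1)}$, except when $(d,h,e)=(2,1,0)$ and $w$ is odd. Thus, for growing $w$ and without errors, two defectives cost asymptotically no more than one once an inhibitor may be present. Full Reed–Solomon codes cannot achieve this, and our codes are nonlinear.

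## I. Introduction

Group testing, which goes back to Dorfman [1], locates a few defective items by testing pools. Farach et al. [2] added *inhibitors*, items that make every pool containing them negative. In non-adaptive group testing with inhibitors (NAGTI), all pools are fixed in advance and form the rows of a binary measurement matrix. The weight of a column is the number of portions into which that sample must be divided.

The standard zero-error approach treats each inhibitor as one more defective. D'yachkov et al. [3] showed that a $(d+h)$-disjunct matrix identifies the defectives, and Chang et al. [4] gave error-tolerant schemes with polynomial-time decoding. Bui et al. [5] obtained sublinear decoding by tensoring a Reed–Solomon-based $(d+h;2e+1]$-disjunct matrix with a signature matrix. De Bonis [6] derived lower bounds from superimposed codes.

The necessary condition of this type, recalled in Lemma 3, has strength only $d+h-1$. Under a weight constraint, the gap between the two strengths changes the exponent of the number of tests.

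Weight constraints have been studied extensively without inhibitors, for disjunct matrices [7], [8] and for union-free families [9]–[12]. For example, $t$ tests and columns of fixed weight $w$ accommodate $\Theta(t^w)$ items if there is one defective, but only $\Theta(t^{\lceil 4w/3\rceil/2})$ items if there may be two [9]. Inhibitors bring a further difficulty, because two competing explanations of an outcome may use different inhibitor sets, which the decoder is not asked to find.

### A. Problem definition

We consider the two problems of [5] with a bound on the column weight.

**Problem 1.** How many tests are needed to identify the defectives if each item joins at most $w$ tests? Can the optimum be approached with nonrandom columns and sublinear decoding?

**Problem 2.** How small can $w$ be if the inhibitors must be identified as well?

### B. Problem model

The defective set $D$ and the inhibitor set $H$ are disjoint, with $1\le|D|\le d$ and $|H|\le h$. A test is *truly positive* if it meets $D$ and avoids $H$. An adversary flips at most $e$ outcomes, and the word *positive* alone refers to the observed outcome.

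A matrix is *identifying* if the observed outcomes always determine $D$. It is *classifying* if they always determine both $D$ and $H$. Let $t(n,w)$ be the least number of rows in an identifying matrix with $n$ columns of weight at most $w$. Throughout, $d,h\ge1$ are fixed and
$$(\gamma,\beta)=\begin{cases}(h+1,\;1)&\text{if } d=1,\\ (d+h-1,\;2)&\text{if } d\ge2.\end{cases}$$

### C. Our contributions

**Overview:** Theorem 1 answers Problem 1 asymptotically when $w\to\infty$, $w=o(\log n)$ and $\beta e/w$ is bounded away from $1$. For fixed $e$, this covers $(\log n)^K$ tests for every fixed $K>1$, the range in which [5] works. Theorem 2 gives the exponent for fixed $w$, apart from one family of parameters.

Theorem 3 shows that full Reed–Solomon codes are suboptimal for two defectives, and that the $o(1)$ in the fixed-weight exponent is sometimes necessary. Theorem 4 answers Problem 2 asymptotically for one inhibitor and fixed $e$.

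The main tool is a code whose words come from matrices with a common Gram matrix. Fixing inner products is an idea of Behrend [13], developed for configurations of several vectors by Gowers and Janzer [14]; see also Alon and Shapira [15]. Triangles and grids were identified as the obstructions to union-freeness in linear hypergraphs by Füredi and Ruszinkó [10].

We exclude their analogues by two implications that remain valid when codewords coincide. This lets the implications pass through the expander construction of Alon, Edmonds and Luby [16], which Jeronimo et al. [17] used to transfer list-decoding bounds. It also gives a decoder that never searches for the inhibitors.

**Comparison:** Table I compares the schemes. Its second row follows from the argument of Lemma 3 with $d+h$ parts. To our knowledge, the gap between the second and last rows was open for $d\ge2$.

**Table I.** Identification of defectives for fixed $d,h,e$, $K>1$ and $\varepsilon>0$, where $\Lambda=\log n/\log\log n$.

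| Scheme | Tests | Maximum column weight |
|---|---|---|
| Bui et al. [5, Theorem 4] | $(\log n)^{3-o(1)}$ | $\Theta(\Lambda\log n)$ |
| Any $(d+h;2e+1]$-disjunct matrix | $\le(\log n)^K$ | $\ge\big(\frac{d+h}{K-1}-o(1)\big)\Lambda$ |
| **Proposed**, decoded in time $\mathsf{poly}(\log n)$ | $\le(\log n)^K$ | $\le\big(\frac{\gamma}{K-1}+\varepsilon\big)\Lambda$ |
| **Any identifying matrix** | $\le(\log n)^K$ | $\ge\big(\frac{\gamma}{K-1}-o(1)\big)\Lambda$ |

## II. Preliminaries

Logarithms have base $2$, and $[w]=\{1,\dots,w\}$. We identify an item with the set of tests that contain it. A matrix is *$(s;z]$-disjunct* if, for every item and any $s$ other items, at least $z$ tests contain the former and none of the latter.

### A. Matrices from codes

Let $C$ be a code of length $w$ over an alphabet of size $q$. Its Kautz–Singleton matrix [18] has one column for each codeword. For each coordinate $i$ and symbol $x$, it has one test containing the words $a$ with $a_i=x$. Thus there are $wq$ tests, and every column has weight $w$.

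For codewords $a,c_1,\dots,c_k$, let $I(a;c_1,\dots,c_k)$ be the set of coordinates at which $a$ agrees with at least one $c_j$. Write $\operatorname{cov}(a;c_1,\dots,c_k)$ for its size.

### B. Known results

**Fact 1** (powers of the Margulis–Gabber–Galil graphs; see [19, Section 8]). For every $\xi>0$ there are arbitrarily large $b$ with the following property. For every perfect square $w$, one can construct in time $\mathsf{poly}(w)$ a $b$-regular bipartite multigraph with $w$ vertices on each side whose biadjacency matrix has second singular value at most $\xi b$.

**Fact 2** ([20, Theorem A.1]). For every $\varepsilon>0$ there is $\delta>0$ such that, for every $\ell$, some finite field $\mathbb F$ has the following property. For all large $N$ there is a code in $\mathbb F^N$ of rate at least $1-\varepsilon$ and distance at least $\delta N$. It can be constructed and encoded in deterministic time $\mathsf{poly}(N)$. Given $N$ lists of at most $\ell$ symbols, one can find in deterministic time $\mathsf{poly}(N)$ all messages whose codewords lie in the lists in all but at most $\delta N$ positions.

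**Fact 3** (Ruzsa and Szemerédi [21]). Suppose that a family of triples on $t$ points has pairwise intersections of size at most one, and that no three triples meet pairwise in three distinct points. Then it has $o(t^2)$ members.

## III. Rigid codes

**Definition 1.** Let $2\le\tau\le w$. A code of length $w$ is *$\tau$-rigid* if each of the following conditions on codewords, not necessarily distinct, implies $a=a'$.

- **(R1)** $\operatorname{cov}(a;a',c)\ge\tau$ and $\operatorname{cov}(a';a,c)\ge\tau$.
- **(R2)** $\operatorname{cov}(a;c_i,c_j)\ge\tau$ and $\operatorname{cov}(a';c_i,c_j)\ge\tau$ for all $1\le i<j\le3$, and $\operatorname{cov}(a;a',c_1,c_2,c_3)\ge2\tau$.

Taking $c=a$ in (R1) shows that distinct words of a $\tau$-rigid code agree in at most $\tau-1$ coordinates. One boundary case will need a third condition.

- **(R3)** There are distinct coordinates $i_1,\dots,i_4$, distinct coordinates $j_1,\dots,j_4$, and codewords $c_1,\dots,c_4$ such that $c_l$ agrees with $a$ at $i_l$ and with $a'$ at $j_l$.

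### A. Short codes

**Lemma 1.** Fix $2\le\tau\le w$. For all large $Q$ there is a $\tau$-rigid code of length $w$ with $Q$ words and alphabet size at most $Q^{1/\tau}2^{O(\sqrt{\log Q})}$. If $\tau=2$, then (R3) also implies $a=a'$ in this code. In time $2^{O(\sqrt{\log Q})}$ one can compute a word from its index, or find the index from any $\tau$ coordinates of the word.

*Proof.* **Reference vectors.** Choose $\mathbf v_1,\dots,\mathbf v_w\in\mathbb C^\tau$ with Gaussian integer entries, and let $V_X$ be the span of $\{\mathbf v_i:i\in X\}$. We require three properties.

- **(G1)** Any $\tau$ of the vectors are linearly independent.
- **(G2)** If $X_1,X_2,X_3$ are disjoint, each has size at most $\tau$, and their total size is $2\tau$, then $V_{X_1}\cap V_{X_2}\cap V_{X_3}=\{0\}$.
- **(G3)** If $\tau=2$, then for distinct $i_1,\dots,i_4$ and distinct $j_1,\dots,j_4$, the four matrices $\mathbf v_{i_l}\mathbf v_{j_l}^*$ are linearly independent.

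Property (G2) is an instance of the higher-order MDS condition of [22].

Each requirement says that a determinant in the entries and their conjugates is nonzero. For (G2), this is the determinant of the $2\tau\times2\tau$ system $\mathbf x_1=\mathbf x_2=\mathbf x_3$, where $\mathbf x_i$ is a combination of the vectors indexed by $X_i$. It is not the zero polynomial: partition the standard basis into three parts of sizes $\tau-|X_i|$, and assign to $X_i$ the basis vectors outside part $i$. For (G3), treat entries and conjugates as independent variables and specialize to the four matrix units.

The product of all these determinants is therefore a nonzero polynomial in the real and imaginary parts. It is nonzero at some integer point, which gives the vectors.

In (G2), the annihilators of the three spaces span the dual space, and their dimensions add up to $\tau$. Hence *their sum is direct*.

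**The code.** Put
$$m=\lceil\sqrt{\log Q}\,\rceil,\qquad L=\Big\lceil\big(Q(2m)^{\tau^2}\big)^{1/(2\tau(m-\tau))}\Big\rceil .$$
Consider the $L^{2m\tau}$ complex $m\times\tau$ matrices $\mathcal A$ whose entries have real and imaginary parts in $\{0,\dots,L-1\}$. The Gram matrix $\mathcal A^*\mathcal A$ is described by $\tau^2$ integers, each taking at most $2mL^2$ values. So at least $Q$ of the matrices share one Gram matrix. Keep the first $Q$ of these in lexicographic order, and encode $\mathcal A$ as
$$(\mathcal A\mathbf v_1,\dots,\mathcal A\mathbf v_w).$$
By (G1), any $\tau$ coordinates determine $\mathcal A$. A symbol consists of $m$ Gaussian integers of modulus $O(L)$. The logarithm of the alphabet size is thus at most
$$2m\log L+O(m)=\frac{\log Q}{\tau}+O\big(\sqrt{\log Q}\big).$$

The Gram matrix is a sum of contributions from the rows. Dynamic programming therefore counts, for each $k\le m$, the $k$-row matrices with each Gram matrix. Since $\log L=O(\sqrt{\log Q})$, this takes time $2^{O(\sqrt{\log Q})}$. The table identifies a most frequent Gram matrix and converts between matrices and their lexicographic indices, row by row.

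**Rigidity.** Let $a,a'$ come from $\mathcal A,\mathcal A'$. With the inner product linear in its first argument, define
$$W(\mathbf x,\mathbf y)=\langle\mathcal A\mathbf x,\mathcal A\mathbf y\rangle-\langle\mathcal A\mathbf x,\mathcal A'\mathbf y\rangle .$$
The Gram matrices are equal, so $2\operatorname{Re}W(\mathbf x,\mathbf x)=\|\mathcal A\mathbf x-\mathcal A'\mathbf x\|^2$. It suffices to prove $W=0$.

Suppose that a codeword, coming from $\mathcal B$, agrees with $a$ at $i$ and with $a'$ at $j$. Then
$$W(\mathbf v_i,\mathbf v_j)=\langle\mathcal A\mathbf v_i,\mathcal A\mathbf v_j\rangle-\langle\mathcal B\mathbf v_i,\mathcal B\mathbf v_j\rangle=0. \tag{1}$$
Applying (1) to the codewords $a$, $a'$ and $c$ shows that
$$W\text{ vanishes on }V_{I(a;a',c)}\times V_{I(a';a,c)}\quad\text{for every codeword }c. \tag{2}$$

Under (R1), both spaces in (2) equal $\mathbb C^\tau$, so $W=0$. Under (R3) with $\tau=2$, equation (1) and (G3) give $W=0$.

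Now assume (R2), and put $X_i=I(a;a',c_i)$ and $Y_i=I(a';a,c_i)$. Form a family with $\tau$ copies of each $X_i$. By (R2), any $k$ members of this family have a union of size at least $k-\tau$. The defect form of Hall's theorem gives a partial transversal of size $2\tau$. Thus there are disjoint sets $X_i'\subseteq X_i$, each of size at most $\tau$, with total size $2\tau$.

Let $\mathbf y_1\in V_{Y_1}$. Since $|Y_2\cup Y_3|\ge\tau$, we can write $\mathbf y_1=\mathbf y_2+\mathbf y_3$ with $\mathbf y_i\in V_{Y_i}$. Then
$$W(\cdot,\mathbf y_1)=W(\cdot,\mathbf y_2)+W(\cdot,\mathbf y_3).$$
By (2), the functional $W(\cdot,\mathbf y_i)$ annihilates $V_{X_i'}$. The three annihilators form a direct sum, so $W(\cdot,\mathbf y_1)=0$. The same argument applies to $V_{Y_2}$. As $V_{Y_1}+V_{Y_2}=\mathbb C^\tau$, we conclude that $W=0$. ∎

### B. Long codes

**Lemma 2.** Fix $0<\varepsilon<1/4$. Let $w=w(n)$ be a perfect square with $w\to\infty$ and $w=o(\log n)$, and let $\tau$ be an integer with $4\varepsilon w\le\tau\le w$. For large $n$ there is a $\tau$-rigid code of length $w$ with $n$ words whose alphabet size $q$ satisfies
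$$\log q\le\frac{(1+o(1))\log n}{(1-\varepsilon)(\tau-2\varepsilon w)}.$$
Each word can be computed in time $\mathsf{poly}(q,\log n)$. Given a set $P$ of at most $(d+1)w$ tests, one can compute within the same time bound a list of $\mathsf{poly}(\log n)$ words that includes every word with at least $\tau+\varepsilon w$ tests in $P$.

*Proof.* We choose the constants in the following order.

1. Take $\delta$ from Fact 2.
2. Take a graph from Fact 1 with $\xi=\varepsilon\sqrt{\delta/8}$ and degree $b\ge1/\varepsilon$.
3. Put $\ell=\lceil 2(d+1)/\varepsilon\rceil^b$, and take $\mathbb F$ from Fact 2.

Set
$$\sigma=\lfloor b(\tau/w-\varepsilon)\rfloor,\qquad k=\left\lceil\frac{\log n}{(1-\varepsilon)w\log|\mathbb F|}\right\rceil,\qquad Q=|\mathbb F|^k .$$
Then $2\le b(\tau/w-2\varepsilon)\le\sigma\le b$ and $Q\to\infty$.

Encode an item with the outer code of Fact 2, of length $wk$, and cut the result into $w$ blocks of length $k$. Distinct items differ in at least $\delta w$ blocks. Encode block $u$ with the $\sigma$-rigid inner code of Lemma 1, which has length $b$ and $Q$ words. Write this inner word on the $b$ edges at left vertex $u$. Symbol $i$ of the final word is the tuple written on the edges at right vertex $i$.

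The pair $(b,\sigma)$ takes finitely many values, so Lemma 1 gives $\log q\le(1+o(1))(b/\sigma)\log Q$. This is the claimed bound. The encoding time follows because $q\ge Q$.

For $T\subseteq[w]$, let $\deg_T(u)$ count the edges from the left vertex $u$ into $T$. The bound on the singular value gives
$$\sum_u\left(\frac{\deg_T(u)}{b}-\frac{|T|}{w}\right)^2\le\frac{\varepsilon^2\delta w}{8}.$$
Consequently, for $j\in\{1,2\}$,
$$|T|\ge j\tau\ \Longrightarrow\ \deg_T(u)\ge j\sigma\ \text{ for all but at most }\delta w/8\text{ vertices }u. \tag{3}$$

Suppose that (R1) or (R2) holds for the final words. The condition involves at most seven sets $I(\cdot\,;\cdot)$. Agreement at a right vertex implies agreement on all its edges. By (3), the inner words therefore satisfy the same condition, with $\sigma$ in place of $\tau$, at all but at most $7\delta w/8$ left vertices. Some of these inner words may coincide, which Definition 1 permits. So $a$ and $a'$ differ in fewer than $\delta w$ blocks, and hence $a=a'$.

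To compute the list, discard the tests of $P$ in every coordinate that holds more than $(d+1)/\varepsilon$ of them. This affects at most $\varepsilon w$ coordinates, so each word that we seek retains at least $\tau$ tests. The retained tests give each edge a list of at most $(d+1)/\varepsilon$ inner symbols.

At each left vertex, find all inner words that match the lists on at least $\sigma$ edges. There are at most $\ell$ of them, because $\sigma$ coordinates determine an inner word. By (3), each word that we seek has its block among these at all but at most $\delta w/8$ left vertices. Project the candidate blocks onto their $k$ positions and apply Fact 2, noting that $wk=O(\log n)$. ∎

## IV. Identification of defective items

**Theorem 1.** Fix $d,h\ge1$ and $\eta>0$. Let $w=w(n)\to\infty$ with $w=o(\log n)$, and let $e=e(n)\ge0$ satisfy $\beta e\le(1-\eta)w$. Then
$$\log\frac{t(n,w)}{w}=(\gamma+o(1))\frac{\log n}{w-\beta e}.$$
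For every fixed $\varepsilon'>0$ and all large $n$, there is a nonrandom identifying matrix with column weight at most $w$ and $t$ rows, where $\log(t/w)\le(\gamma+\varepsilon')\log n/(w-\beta e)$. Generating a column and decoding both take deterministic time $\mathsf{poly}(t)=n^{o(1)}$.

**Theorem 2.** Fix $d,h\ge1$, $e\ge0$ and $w$ such that $\tau=\lceil(w-\beta e)/\gamma\rceil\ge2$. Exclude the case in which $(d,h,e)=(2,1,0)$ and $w$ is odd. Then
$$\Omega(n^{1/\tau})\le t(n,w)\le n^{1/\tau}\,2^{O(\sqrt{\log n})}.$$
The upper bound is attained by a nonrandom matrix. Generating a column takes time $2^{O(\sqrt{\log n})}$, and decoding takes time $n^{1/\tau}2^{O(\sqrt{\log n})}$.

For fixed $e$ and $\alpha>0$, Theorem 1 with $w=\lfloor\alpha\Lambda\rfloor$ gives $t(n,w)=(\log n)^{1+\gamma/\alpha+o(1)}$. Since $t(n,w)$ is nonincreasing in $w$, the last two rows of Table I follow. We prove the two theorems together.

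### A. Lower bound

The next lemma adapts the private-subset argument of Erdős, Frankl and Füredi [7]. Its first assertion is the kind of necessary condition that underlies [6].

**Lemma 3.** Consider an identifying matrix with $t$ rows and $n\ge2$ columns of weight at most $w$.

(a) If $d\ge2$, then for every item $a$ and every set $F$ of at most $d+h-1$ other items, at least $2e+1$ tests contain $a$ and avoid $F$.

(b) If $w\le\gamma\tau+\beta e$ for an integer $\tau\ge1$, then $n\le2\sum_{j\le\tau}\binom tj$.

*Proof.* (a) We may assume that $F$ is nonempty. Split it into $D_0$ and $H$ with $1\le|D_0|\le d-1$ and $|H|\le h$. The true outcomes for $(D_0,H)$ and $(D_0\cup\{a\},H)$ differ exactly in the tests being counted. They must differ in more than $2e$ tests.

(b) Call a set of tests *private* to $a$ if $a$ is the only item belonging to all of them. Split the tests of $a$ into $\gamma$ parts of size at most $\tau$ and a remainder of size at most $\beta e$. If $d\ge2$, some part is private by (a).

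If $d=1$, call the parts $T_0,\dots,T_h$, and suppose that none of $T_1,\dots,T_h$ is private. Make $a$ the defective, and for each of these $h$ parts make another item containing it an inhibitor. Use the errors to turn the remainder negative. The set of positive tests then lies in $T_0$, and it must determine $a$.

Every item is therefore determined, in one of two ways, by a set of at most $\tau$ tests. ∎

Apply (b) with $\tau=\lceil(w-\beta e)/\gamma\rceil$. The columns are distinct, so $t\ge\log n\ge\tau$ for large $n$, and hence $n\le2(3t/\tau)^\tau$. This proves the lower bound of Theorem 2. In Theorem 1 we have $\tau=\Theta(w)$, so
$$\log(t/w)\ge\frac{\log n-1}{\tau}-O(1)=(\gamma-o(1))\frac{\log n}{w-\beta e}.$$

### B. Encoding procedure

We use the Kautz–Singleton matrix of a $\tau$-rigid code. Define
$$\rho=w-\gamma(\tau-1)-\beta e,\qquad \theta=w-h(\tau-1)-e .$$
For every $d$ we have $\theta\ge\tau-1+\rho$.

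For Theorem 2, take the code of Lemma 1 with $Q=n$. It gives the stated number of tests, and $1\le\rho\le\gamma$.

For Theorem 1, first round $w$ down to a perfect square. This changes $w-\beta e$ by a factor $1-o(1)$. Fix a small $\varepsilon>0$ and take the code of Lemma 2 with
$$\tau=\lfloor(w-\beta e-\varepsilon w)/\gamma\rfloor .$$
If $\varepsilon$ is small in terms of $\eta$, $\gamma$ and $\varepsilon'$, then $\tau\ge4\varepsilon w$ and the number of tests is as stated. Moreover, $\rho\ge\gamma+\varepsilon w\ge2$ and $\theta\ge\tau+\varepsilon w$.

### C. Decoding procedure

Call a set $D'$ of at most $d$ items *plausible* if it satisfies both of the following conditions:

- each member of $D'$ lies in at least $\theta$ positive tests;
- at most $e$ positive tests avoid $D'$.

**Algorithm 1.**

1. Compute a list that includes every item lying in at least $\theta$ positive tests.
2. If $d=1$, return the listed item with the most positive tests.
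3. If $d\ge2$, return a plausible subset of the list.

### D. Correctness of the decoding procedure

Inhibitors block at most $h(\tau-1)$ tests of a defective, and errors affect at most $e$ more. So the list contains $D$, and $D$ is plausible.

Suppose that $d=1$. Let $a$ be the defective and $c$ any other item. At least $w-(h+1)(\tau-1)\ge e+1$ truly positive tests contain $a$ and not $c$, and every truly positive test contains $a$. Each error changes the difference between the two counts by at most one. Hence $a$ lies in more positive tests than $c$.

For $d\ge2$ we need the following lemma.

**Lemma 4.** Let $d\ge2$, $h\ge1$ and $s=d+h$. Suppose that the code is $\tau$-rigid and $\rho\ge1$. Then $D$ is the only plausible set in each of the following cases:

1. $e+\rho\ge2$;
2. $s\ge4$ and $\tau\ge3$;
3. $s\ge4$, $\tau=2$, and (R3) implies $a=a'$.

*Proof.* Suppose that $D'\ne D$ is plausible, and put $F=D'\cup H$. Let $U$ be the set of tests that meet $D$ and avoid $F$. These tests are truly positive. Each is either an error or a positive test avoiding $D'$, so $|U|\le2e$.

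If $a\in D\setminus D'$, then $a\notin F$ and
$$\operatorname{cov}(a;F)\ge w-2e\ge(s-1)(\tau-1)+1 .$$
Each member of $F$ accounts for at most $\tau-1$ coordinates. Thus $|F|=s$, $|D'|=d$, and
$$\operatorname{cov}(a;f,f')\ge\tau\quad\text{for all distinct }f,f'\in F. \tag{4}$$

If $c\in D'\setminus D$, then at least $\theta-e$ tests of $c$ are truly positive. So $\operatorname{cov}(c;D)\ge\theta-e\ge(d-1)(\tau-1)+1$. Thus $|D|=d$ and
$$\operatorname{cov}(c;f,f')\ge\tau\quad\text{for all distinct }f,f'\in D. \tag{5}$$

One of $D\setminus D'$ and $D'\setminus D$ is nonempty. The cardinalities just found show that the other is nonempty too. Choose $a\in D\setminus D'$ and $c\in D'\setminus D$. If there were an item $f\in D\cap D'$, then (4) and (5) would give $\operatorname{cov}(a;c,f)\ge\tau$ and $\operatorname{cov}(c;a,f)\ge\tau$. By (R1), $a=c$, a contradiction. Hence $D\cap D'=\varnothing$.

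Now choose distinct $a,a'\in D$. Both satisfy (4). To contradict rigidity through (R2), it is enough to find distinct $c_1,c_2,c_3\in F$ with $\operatorname{cov}(a;a',c_1,c_2,c_3)\ge2\tau$.

*Case 1.* Since $|U|\le2e$, one of the two items, say $a$, lies in at most $e$ tests of $U$ that do not contain the other. Then $\operatorname{cov}(a;\{a'\}\cup F)\ge w-e$. After any $s-3$ members of $F$ are dropped, the number of coordinates still covered is at least
$$w-e-(s-3)(\tau-1)=2(\tau-1)+e+\rho\ge2\tau .$$

In the other two cases we may assume that $e=0$ and $\rho=1$. Then $w=(s-1)(\tau-1)+1$, and $F$ covers every coordinate of $a$ and of $a'$.

*Case 2.* Assign each coordinate to one member of $F$ that agrees with $a$ there. Some three members receive at least $3w/s$ coordinates in total. This exceeds $2\tau-1$, because
$$3w-s(2\tau-1)=(s-3)(\tau-2)>0 .$$

*Case 3.* Here $w=s$. Each member of $F$ agrees with $a$ in exactly one coordinate, and these coordinates are distinct. The same holds for $a'$. Any four members of $F$ then satisfy (R3), which gives $a=a'$, a contradiction. ∎

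The construction for Theorem 1 falls under Case 1. The construction for Theorem 2 falls outside all three cases only if $e=0$, $\rho=1$ and $s=3$. That is exactly the excluded case.

### E. Decoding complexity

At most $dw+e$ tests are positive.

For Theorem 1, this number is at most $(d+1)w$, so Lemma 2 carries out Step 1. The list has $\mathsf{poly}(\log n)$ members, and we can examine all its subsets of size at most $d$. Since $t\ge\max\{q,\log n\}$, the total time is $\mathsf{poly}(t)$.

For Theorem 2, only $O(1)$ tests are positive, and $\theta\ge\tau$. We apply Lemma 1 to each set of $\tau$ positive tests in distinct coordinates and obtain a list of size $O(1)$. After the outcomes have been read, decoding takes time $2^{O(\sqrt{\log n})}$.

This completes the proofs of Theorems 1 and 2. ∎

## V. Limitations for two defectives

For $d=2$ and $e=0$, Theorem 1 gives the constant $h+1$, as it does for $d=1$. Part (a) below shows that full Reed–Solomon codes cannot get below $h+3/2$. Part (b) shows that, in Theorem 2, the factor beyond $n^{1/\tau}$ cannot always be made constant.

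**Theorem 3.** Let $d=2$, $h\ge1$ and $e=0$.

(a) Suppose that the Kautz–Singleton matrix of all $q^\kappa$ words of a $[w,\kappa]_q$ Reed–Solomon code is identifying, where $2\le\kappa\le w\le q-1$. Then $w>(h+3/2)(\kappa-1)$.

(b) Fix $\tau\ge2$ and let $w=(h+1)(\tau-1)+1$. Then $t(n,w)/n^{1/\tau}\to\infty$.

*Proof.* Both parts use the same obstruction, in which items are viewed as sets of tests. Let $a,a',c$ be distinct items. Suppose that the union of at most $h$ items outside $\{a,c\}$ meets $a\cup c$ exactly in $a\setminus(a'\cup c)$. With these as inhibitors, the defective set $\{a,c\}$ produces the positive set $c\cup(a\cap a')$. If the same can be done with $a$ and $a'$ exchanged, then $\{a',c\}$ produces the same positive set, and the matrix is not identifying.

(a) Suppose that $w\le(h+3/2)(\kappa-1)$. If $w\le2(\kappa-1)$, two nonzero polynomials cover the zero word, contrary to Lemma 3(a). So assume that $w\ge2\kappa-1$.

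Choose $a,a'$ that agree in exactly $\kappa-1$ coordinates. By interpolation, choose $c$ that agrees with $a$ in $\lfloor\kappa/2\rfloor$ of the other coordinates and with $a'$ in $\lfloor\kappa/2\rfloor$ further ones. Then $c\notin\{a,a'\}$.

At most $w-(\kappa-1)-\lfloor\kappa/2\rfloor\le h(\kappa-1)$ coordinates lie outside $I(a;a',c)$. Split them into at most $h$ nonempty sets $T$ of size at most $\kappa-1$. Let $f_T$ be the monic polynomial of degree $|T|$ that vanishes at the evaluation points in $T$.

For $\mu\neq0$, the word $a+\mu f_T$ agrees with $a$ exactly on $T$, where it differs from $c$. Each of the other coordinates makes it agree with $c$ for at most one $\mu$, and there are at most $q-2$ such coordinates. So for some $\mu\ne0$ it shares no test with $c$. These words are the required inhibitors, and the same argument applies to $a'$.

(b) Suppose that there are identifying matrices with $n=\Omega(t^\tau)$ for arbitrarily large $t$. While some set of at most $\tau-1$ tests lies in between $1$ and $3w$ of the remaining columns, delete those columns. This deletes $O(t^{\tau-1})$ columns, so $\Omega(t^\tau)$ remain. Every set of at most $\tau-1$ tests in a remaining column now lies in more than $3w$ remaining columns.

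By Lemma 3(a), no column is covered by $h+1$ others. Hence every remaining column has weight exactly $w$, since otherwise it splits into $h+1$ sets of size at most $\tau-1$. Likewise, two remaining columns share at most $\tau-1$ tests, since $w-\tau=h(\tau-1)$.

By averaging, some set $S$ of $\tau-2$ tests lies in $\Omega(t^2)$ remaining columns. Outside $S$, each of these has at least three tests, and any two share at most one. Select three such tests from each column and apply Fact 3. We obtain columns $a,a',c$ whose pairwise intersections are $S\cup\{x\}$, $S\cup\{y\}$ and $S\cup\{z\}$, with $x,y,z$ distinct.

The set $a\setminus(a'\cup c)$ has $w-\tau=h(\tau-1)$ tests. Split it into $h$ sets $T$ of size $\tau-1$. Each $T$ lies in more than $3w$ remaining columns, and these are pairwise disjoint outside $T$. One of them therefore meets $a\cup c$ exactly in $T$. These columns are the required inhibitors, and again the same argument applies to $a'$. ∎

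## VI. Identification of defectives and inhibitors

Classification is impossible at the weights considered so far. For one inhibitor, the optimal weight is obtained by stacking the signature matrix of [5] below our matrix.

**Theorem 4.** Fix $d,h\ge1$ and $e\ge0$. Every classifying matrix with column weight at most $w$ satisfies $w\ge\log\binom{n-1}{h}$. If $h=1$, there is a nonrandom classifying matrix with column weight $(1+o(1))\log n$, with $(\log n)^{1+o(1)}$ tests, and with decoding time $\mathsf{poly}(\log n)$.

*Proof.* Let one fixed item be the only defective. The $\binom{n-1}{h}$ inhibitor sets of size $h$ must give distinct subsets of its tests as positive sets. This proves the lower bound.

For $h=1$, stack three matrices:

1. the matrix of Theorem 1 with $w=\lfloor\log n/\log\log\log n\rfloor$;
2. $2e+1$ tests that contain every item;
3. the matrix with columns $(\mathbf b_j,\overline{\mathbf b}_j)$, where the bar denotes the complement and the $\mathbf b_j$ are distinct words of a shortened binary BCH code of distance at least $2e+1$ and length $\log n+O(\log\log n)$.

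The weight and the number of tests are as stated. The first matrix yields $D$, and a majority vote on the second shows whether there is an inhibitor.

Suppose that there is an inhibitor $j$, and choose $a\in D$. In each complementary pair of rows of the third matrix, the test containing $a$ is truly negative exactly when $\mathbf b_j$ and $\mathbf b_a$ agree in that bit. This is the observation behind [5, Algorithm 3]. It reveals $\mathbf b_j$ with at most $e$ errors, and BCH decoding recovers $j$. ∎

## VII. Conclusion

For fixed $d,h\ge1$ and growing sublogarithmic column weight, with $\beta e/w$ bounded away from $1$, we have found the exact asymptotic trade-off between tests, weight and errors. Nonrandom matrices with sublinear decoding approach it.

For fixed weight, we leave open the case $(d,h,e)=(2,1,0)$ with $w=2\tau-1$. There, Theorem 3(b) and the bound $t(n,w)\le t(n,w-1)$ place $t(n,w)$ between $\omega(n^{1/\tau})$ and $n^{1/(\tau-1)+o(1)}$. Our results do not determine the optimal number of tests for unrestricted weight, or the optimal weight for classification when $h\ge2$.
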